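\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rmk}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{frontmatter}

\title{Exact exponential tails for first passage times of short-memory Gaussian processes, with an application to neuroscience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be the first passage time of a continuous stationary Gaussian process through a constant boundary. If the covariance $r$ is $O(t^{-\kappa})$ with $\kappa>2$ and has nonzero integral, we prove that $\PP(T>t)\sim Ce^{-\theta t}$ and that the hazard rate converges, for every boundary. No Markov property is needed, and the exponent $2$ cannot be lowered. If $r(t)\cosh(\gamma t)$ is positive definite, the relative error in the tail is $O(t^2e^{-\gamma t})$. For one component of a stable, controllable Gauss-Markov process, the same condition bounds the spectral gap of the absorbed process from below, uniformly in the boundary. For the two-compartment neuron with leak $\alpha$ and coupling $\alpha_r$ the gap is always at least $\alpha/\sqrt2$, and the optimal uniform bound is $\alpha$ when $\alpha_r\ge(\sqrt5-1)\alpha/2$.
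\end{abstract}

\end{frontmatter}

\section{Introduction}
In neuroscience, physics and engineering the signal that crosses a threshold is often Gaussian but not Markov. An example is the trigger zone potential of the two-compartment neuron \cite{LR}. Benedetto, Sacerdote and Zucca \cite{BSZ} studied its First Passage Time (FPT) $T$ by means of an integral equation, and they pointed out that simulation gives poor information on the tail of $T$. The kernel of their equation involves the law of the hidden component at the first crossing, and this law depends on the whole history of survival. The behaviour at large times therefore rests on a basic question: does a Gaussian process that is conditioned not to cross still forget its past, and how fast? If it does, the hazard rate of $T$ should become constant and the tail should be a pure exponential.

For general stationary Gaussian processes the known results are on the logarithmic scale (see \cite{AS} for a survey). Exponential bounds are given in \cite{NR,Sl,FF}. The limit of $t^{-1}\log\PP(T>t)$ exists for nonnegative covariances by Slepian's inequality, and Feldheim, Feldheim and Mukherjee \cite{FFM} proved its existence without a sign condition. These results leave a factor $e^{o(t)}$ undetermined. To our knowledge, the form $Ce^{-\theta t}$ has been established only in the presence of special structure. It holds in the limit of large boundaries \cite{NRS}, for components of suitable Markov processes \cite{LRR,GNW}, and for the covariance $1/\cosh(t/2)$ at level zero, where Pfaffian formulas are available \cite{FTZ,DC}. Even in the Markov case, the spectral gap that controls the correction comes from compactness and is not explicit. Explicit bounds are classical for reversible diffusions \cite{BL}, but the two-compartment model is degenerate and not reversible. For the related noisy oscillator the leading eigenvalue is computed numerically in \cite{Arch}.

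We prove that $\PP(T>t)\sim Ce^{-\theta t}$, at every level, for every continuous stationary Gaussian process whose covariance $r$ is $O(t^{-\kappa})$, $\kappa>2$, and has nonzero integral. The proof has two steps. First we show that if $r(t)\cosh(\gamma t)$ is positive definite, then the conditioned process forgets at rate $\gamma$, whatever the boundary. Then we observe that $r(t)/\cosh(\gamma t)$ always has this property. For $\gamma$ of order $(\log t)/t$, replacing $r$ by this covariance changes $\PP(T>t)$ only by a factor $1+o(1)$.

The first step uses the covariance formula of Helffer and Sj\"ostrand \cite{HS} with exponential weights, an idea that goes back to \cite{CT,HS}. The second uses Gaussian interpolation \cite{Pl,Sl} and log-concavity \cite{Pr}. It bounds a change of covariance by a larger and simpler one, as Dembo and Mukherjee \cite{DM} did to prove continuity of $\theta$.

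Section 2 fixes the notations and recalls the tools. Section 3 proves the decorrelation inequality. Section 4 contains the main result, Theorem \ref{main}, and shows that the exponent $2$ is sharp. Section 5 gives a spectral gap for absorbed Gauss-Markov processes that does not depend on the boundary. Section 6 applies the results to some examples, among them the two-compartment neuron.

\section{Notations and Mathematical Background}
Let $X(t)$, $t\in\RR$, be a centred stationary Gaussian process with continuous paths and covariance $r$, where $r(0)=1$. For a boundary $S\in\RR$ put
$$T=\inf\{t\ge0:X(t)\ge S\},\qquad p(t)=\PP\big(X(s)\le S\text{ for }0\le s\le t\big).$$
Our basic hypothesis is
\begin{equation}\label{H1}
|r(t)|\le K(1+|t|)^{-\kappa}\ \text{ for some }\kappa>2,\qquad \int_\RR r(t)\,dt\neq0. \tag{H1}
\end{equation}
Then $r(t)=\int e^{i\omega t}f(\omega)d\omega$, with a continuous spectral density $f$ and $f(0)>0$. We also use, for a given $\gamma>0$, the hypothesis
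\begin{equation}\label{H2}
r(t)\cosh(\gamma t)\ \text{ is positive definite}. \tag{H2}
\end{equation}
Positive definiteness is always meant in the non-strict sense. Under (\ref{H2}), $r$ is the product of a correlation function and of $1/\cosh(\gamma t)$, whose Fourier transform is strictly positive. Hence $|r(t)|\le1/\cosh(\gamma t)$ and $f>0$, so (\ref{H2}) implies (\ref{H1}).

We shall need the auxiliary covariances
$$r_{\gamma,\lambda}(t)=r(t)\Big(1-\lambda+\frac{\lambda}{\cosh(\gamma t)}\Big),\qquad 0\le\lambda\le1 .$$
Note that $r_{\gamma,0}=r$ and that $r_{\gamma,1}$ satisfies (\ref{H2}). We take separable versions of the corresponding processes. Their survival probabilities $p_{\gamma,\lambda}(t)$ are then limits of survival probabilities on finite grids. For the classical Gaussian inequalities we refer to \cite{Lif}.

\begin{lem}\label{basic}
Assume (\ref{H1}) and fix $S$. There are $\gamma_0,\omega_0,c_0>0$ and $C_0\ge1$ such that every process $\tilde X$ with covariance $r_{\gamma,\lambda}$, $\gamma\le\gamma_0$, has the following properties.
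\begin{itemize}
\item[(a)] Its spectral density is at least $c_0$ on $[-\omega_0,\omega_0]$.
\item[(b)] For each interval $I$ of length $t$ there is $\xi$ in the closed linear span of $\tilde X$ with $\Cov(\xi,\tilde X(s))\ge1$ on $I$ and $\Var\xi\le C_0(1+t)$.
\item[(c)] Its survival probability on $[0,t]$ is at least $e^{-C_0(1+t)}$.
\end{itemize}
\end{lem}

\begin{proof}
As $\gamma\to0$, $r_{\gamma,\lambda}\to r$ in $L^1$ uniformly in $\lambda$. This gives (a).

For (b) let $I=[0,t]$ and choose $a$ with $\int_{|s|>a}|r|\le\pi c_0$. Since $|r_{\gamma,\lambda}|\le|r|$ and $\int r_{\gamma,\lambda}\ge2\pi c_0$, we may take $\xi=(\pi c_0)^{-1}\int_{-a}^{t+a}\tilde X(s)ds$.

For (c), note that $|r-r_{\gamma,\lambda}|(s)\le\gamma^2s^2/2$. So the increments of $\tilde X$ are dominated in mean square by those of $X(s)+\gamma s\zeta$, where $\zeta$ is an independent standard normal variable. By the Sudakov-Fernique inequality there is $D$, independent of $\gamma\le\gamma_0$ and $\lambda$, with $\PP(\sup_{[0,1]}|\tilde X|\le D)\ge1/2$. The Gaussian correlation inequality \cite{Roy} gives $\PP(\sup_{[0,t]}|\tilde X|\le D)\ge2^{-1-t}$. Put $k(s)=\Cov(\xi,\tilde X(s))$ and $d=D+|S|$. The Cameron-Martin inequality for shifts of symmetric sets yields
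$$p_{\gamma,\lambda}(t)\ge\PP\Big(\sup_{[0,t]}|\tilde X+dk|\le D\Big)\ge e^{-d^2\Var\xi/2}\,2^{-1-t}.$$
It remains to enlarge $C_0$.
\end{proof}

By (a), covariance matrices at distinct times are nonsingular. By Pr\'ekopa's theorem \cite{Pr}, $\PP(Y_i\le b_i\text{ for all }i)$ is log-concave in $b$ for every Gaussian vector $Y$. Thus $p(t)$ is log-concave in $S$. It is also positive for all $S$, hence continuous in $S$, and so $\PP(T>t)=p(t)$.

We now recall the covariance formula. Let $Y$ be a centred Gaussian vector in $\RR^N$ with nonsingular covariance $R$. Put $\langle u,v\rangle=u'R^{-1}v$ and $|u|_R^2=\langle u,u\rangle$, where $'$ denotes transposition. Let $D_1,\dots,D_N$ be the derivatives along an orthonormal basis for this scalar product. Let $U_i:\RR\to\RR$ be smooth convex functions whose derivatives of all positive orders are bounded, and consider the probability measure
\begin{equation}\label{nu}
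\nu(dx)\propto\exp\Big(-\tfrac12|x|_R^2-\sum_iU_i(x_i)\Big)dx .
\end{equation}
For vector fields $u,v$ in the Sobolev space $H^1(\nu;\RR^N)$ define
\begin{gather*}
\cE_0(u,v)=\EE_\nu\Big[\langle u,v\rangle+\sum_j\langle D_ju,D_jv\rangle\Big],\qquad \|v\|^2=\cE_0(v,v),\\
\cE(u,v)=\cE_0(u,v)+\EE_\nu\sum_iU_i''(x_i)u_iv_i .
\end{gather*}
Let $F$ and $G$ be smooth functions whose derivatives of all positive orders are bounded. By the Riesz theorem there is a unique field $u$ such that
\begin{equation}\label{weak}
\cE(u,v)=\EE_\nu\sum_i\partial_iG\,v_i\qquad\text{for all }v .
\end{equation}
The Helffer-Sj\"ostrand formula \cite{HS,He} states that
\begin{equation}\label{HSf}
\Cov_\nu(F,G)=\EE_\nu\sum_i\partial_iF\,u_i .
\end{equation}
In orthonormal coordinates, with $\nu=e^{-\Phi}dx$, the field $u$ is the gradient of the solution of $-\Delta\phi+\nabla\Phi\cdot\nabla\phi=G-\EE_\nu G$. Equation (\ref{weak}) is the gradient of this equation in weak form.

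\section{A Decorrelation Inequality for the Conditioned Process}
Call a vector $m$ with positive entries \emph{admissible} if $\langle u,mu\rangle\ge0$ for all $u\in\RR^N$. Here $mu=(m_iu_i)_i$, and all operations on $m$ are entrywise. Writing $u=Ry$, admissibility means that
$$Q_m(y):=\tfrac12\sum_{i,j}(m_i+m_j)R_{ij}y_iy_j\ge0\qquad\text{for all }y .$$
If $R_{ij}=r(s_i-s_j)$ and $m_i=ce^{-2\gamma s_i}$ with $c>0$, then
\begin{equation}\label{Qm}
Q_m(y)=\sum_{i,j}r(s_i-s_j)\cosh\big(\gamma(s_i-s_j)\big)\,\sqrt{m_i}\,y_i\,\sqrt{m_j}\,y_j .
\end{equation}
So (\ref{H2}) says that these exponential weights are admissible. Put
$$\mathcal N(F)=\sup\Big\{\EE_\nu\sum_i|\partial_iF|\,|v_i|\ :\ \|v\|\le1\Big\}.$$

\begin{lem}\label{key}
Let $m$ be admissible and let $\nu$ be any measure of the form (\ref{nu}).
\begin{itemize}
\item[(i)] Let $L\ge1$. If $F$ depends only on the coordinates with $m_i\ge L$, and $G$ only on those with $m_i\le1$, then
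$$|\Cov_\nu(F,G)|\le4L^{-1/2}\mathcal N(F)\mathcal N(G).$$
\item[(ii)] Let $k,l\in\RR^N$ satisfy $|y'k|\le a_1Q_m(y)^{1/2}$ and $|y'(ml)|\le a_2Q_m(y)^{1/2}$ for all $y$. Then
$$\big|\Cov_\nu(\langle k,x\rangle,\langle l,x\rangle)-\langle k,l\rangle\big|\le a_1a_2 .$$
\end{itemize}
\end{lem}

\begin{proof}
(i) Positive constants are admissible, and so are sums and positive multiples of admissible vectors. The reciprocal of an admissible vector is admissible, as one sees by substituting $u=v/m$. Define
$$n=\frac{L(m+1)}{m+L},\qquad\text{so that}\qquad n-1=\frac{L-1}{1+L/m},\qquad\frac1n-\frac1L=\frac{L-1}{L(m+1)} .$$
Both differences are admissible or zero. Hence, for every $v\in\RR^N$,
$$\langle v,nv\rangle\ge|v|_R^2,\qquad\langle v,nv\rangle\ge L^{-1}|nv|_R^2 .$$
Let $u$ solve (\ref{weak}), and apply these inequalities to $u$ and to each $D_ju$. Since $U_i''n_iu_i^2\ge0$, we obtain
$$\cE(u,nu)\ge\|u\|^2,\qquad\cE(u,nu)\ge L^{-1}\|nu\|^2 .$$
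We have $n_i\le2$ where $m_i\le1$. So (\ref{weak}) with $v=nu$ gives $\cE(u,nu)\le2\mathcal N(G)\|u\|$. It follows that $\cE(u,nu)\le4\mathcal N(G)^2$ and $\|nu\|\le2L^{1/2}\mathcal N(G)$. Finally $n_i\ge L/2$ where $m_i\ge L$, so (\ref{HSf}) gives
$$|\Cov_\nu(F,G)|\le\frac2L\,\mathcal N(F)\|nu\|\le4L^{-1/2}\mathcal N(F)\mathcal N(G).$$

(ii) Let $u$ solve (\ref{weak}) for $G=\langle l,x\rangle$, and put $z=l-u$. Then
$$\cE_0(z,v)=\EE_\nu\sum_iU_i''u_iv_i\qquad\text{for all }v .$$
The choice $v=mu=ml-mz$ shows that $\cE_0(z,mz)\le\cE_0(z,ml)$. Let $y=R^{-1}\EE_\nu z$. Admissibility and Jensen's inequality give
$$Q_m(y)\le\EE_\nu\langle z,mz\rangle\le\cE_0(z,mz)\le\cE_0(z,ml)=y'(ml)\le a_2Q_m(y)^{1/2}.$$
Thus $Q_m(y)^{1/2}\le a_2$. By (\ref{HSf}) the covariance equals $\langle k,\EE_\nu u\rangle=\langle k,l\rangle-y'k$, and $|y'k|\le a_1a_2$.
\end{proof}

The size of $U_i''$ plays no role in these estimates. We can therefore let the potentials approach an absorbing boundary.

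\begin{thm}\label{decor}
Consider a centred stationary Gaussian process of unit variance that satisfies (\ref{H2}), and also properties (b) and (c) of Lemma \ref{basic} with a constant $C_0\ge1$. Then for $t\ge0$ and $s,\sigma\in[0,1]$,
\begin{equation}\label{four}
\big|p(t+s+\sigma)p(t)-p(t+s)p(t+\sigma)\big|\le\varepsilon(t)\,p(t)\sqrt{p(t+s)p(t+\sigma)},
\end{equation}
where $\varepsilon(t)=144\,C_0^2(1+t)^2e^{-\gamma t}$.
\end{thm}

\begin{proof}
Let $A=[-s,0]$, $W=[0,t]$ and $B=[t,t+\sigma]$. Let $Y_i=X(s_i)$ on a finite grid in their union. For $\tau>0$ and an interval $J$ put
$$\chi_J(x)=\prod_{s_i\in J}\big(1+e^{(x_i-S)/\tau}\big)^{-1}.$$
The law of $Y$ reweighted by $\chi_W$ is a measure $\nu$ of the form (\ref{nu}). Lemma \ref{key}(i), with $m_i=e^{2\gamma(t-s_i)}$ and $L=e^{2\gamma t}$, gives
\begin{equation}\label{covAB}
|\Cov_\nu(\chi_A,\chi_B)|\le4e^{-\gamma t}\mathcal N(\chi_A)\mathcal N(\chi_B).
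\end{equation}

To estimate $\mathcal N(\chi_A)$, take $\xi$ from (b) for $[-1,t+1]$ and put $k_i=\Cov(\xi,Y_i)$. Then $k_i\ge1$ and $|k|_R^2\le\Var\xi\le C_0(3+t)$. Write $\partial_k=\sum_ik_i\partial_i$. The functions $\chi_J$ are nonincreasing in each variable, so
$$\chi_W\sum_i|\partial_i\chi_A|\le-\partial_k(\chi_A\chi_W).$$
By density it suffices to consider smooth fields $v$ with compact support. Put $V=|v|_R$. Since $R_{ii}=1$ we have $|v_i|\le V$. Moreover $|\partial_kV|\le|k|_R(\sum_j|D_jv|_R^2)^{1/2}$. Let $\zeta=\langle k,Y\rangle/|k|_R$, which is standard normal under $\PP$. Gaussian integration by parts, the Cauchy-Schwarz inequality and $\chi_A^2\le\chi_A$ give
\begin{align*}
\EE_\nu\sum_i|\partial_i\chi_A||v_i|&\le\frac{\EE[-V\partial_k(\chi_A\chi_W)]}{\EE\chi_W}=\EE_\nu\big[\chi_A(\partial_kV-|k|_R\,\zeta V)\big]\\
&\le|k|_R\,\|v\|\,\big(\EE_\nu[\chi_A(1+\zeta^2)]\big)^{1/2}.
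\end{align*}
Since $\EE e^{\zeta^2/4}=\sqrt2$, Jensen's inequality gives $\EE[\chi\zeta^2]/\EE\chi\le4\log(\sqrt2/\EE\chi)$ for every weight $0<\chi\le1$. Taking $\chi=\chi_A\chi_W$ we get
$$\mathcal N(\chi_A)^2\le4C_0(3+t)\Big(1+\log\frac1{\EE[\chi_A\chi_W]}\Big)\EE_\nu\chi_A .$$
The same bound holds for $B$.

Insert both bounds in (\ref{covAB}), let $\tau\to0$ and then refine the grid. By stationarity, the expectations of $\chi_W$, $\chi_A\chi_W$, $\chi_W\chi_B$ and $\chi_A\chi_W\chi_B$ tend to $p(t)$, $p(t+s)$, $p(t+\sigma)$ and $p(t+s+\sigma)$. By (c), the logarithms are at most $C_0(2+t)$ in the limit. This proves (\ref{four}) with the factor $16C_0^2(3+t)^2e^{-\gamma t}\le\varepsilon(t)$.
\end{proof}

\begin{cor}\label{affine}
Under the hypotheses of Theorem \ref{decor}, put
$$\delta(t)=(1+1/\gamma)^2(1+t)^2e^{-\gamma t}.$$
There are $\theta\ge0$, $c\in\RR$ and a constant $C_1$ depending only on $C_0$ such that
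$$|\log p(t)+\theta t+c|\le C_1\delta(t)\qquad\text{whenever }\gamma t\ge4\text{ and }C_1\delta(t)\le1 .$$
\end{cor}

\begin{proof}
If $\gamma t\ge4$ then $\varepsilon(t+x)\le\varepsilon(t)e^{-\gamma x/2}$ for $x\ge0$. So the times in the statement form a half-line, on which
\begin{equation}\label{sum}
\sum_{j\ge0}\varepsilon(t+j)\le(1+2/\gamma)\,\varepsilon(t).
\end{equation}
We work on this half-line and take $C_1$ large in terms of $C_0$.

Let $h(t)=p(t+1)/p(t)$. With $s=\sigma=1$, (\ref{four}) reads $|h(t+1)-h(t)|\le\varepsilon(t)$. Hence $h(t+j)$ converges as the integer $j$ tends to infinity, and by (c) the limit is at least $e^{-C_0}$. By (\ref{sum}), $h(t)\ge e^{-C_0}/2$. Then (\ref{four}) gives
$$\Big|\frac{p(t+s+\sigma)p(t)}{p(t+s)p(t+\sigma)}-1\Big|\le\frac{\varepsilon(t)}{h(t)}\le\frac12 .$$
Put $\Delta_s(t)=\log p(t)-\log p(t+s)$. Taking logarithms,
$$|\Delta_s(t+\sigma)-\Delta_s(t)|\le4e^{C_0}\varepsilon(t),\qquad s,\sigma\in[0,1].$$
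Therefore $\Delta_s(t)$ has a limit as $t\to\infty$. The limit is nonnegative and additive in $s$, so it equals $\theta s$ for some $\theta\ge0$. By (\ref{sum}),
$$|\Delta_s(t)-\theta s|\le4e^{C_0}(1+2/\gamma)\varepsilon(t).$$
This bounds the increments of $\log p(t)+\theta t$ over steps $s\le1$. A second use of (\ref{sum}) shows that this function converges, with the stated error.
\end{proof}

\section{The Tail of the FPT Distribution}
To remove hypothesis (\ref{H2}) we compare $r$ with $r_{\gamma,1}$. The probabilities involved are exponentially small, so we need a bound on their ratio.

\begin{lem}\label{compare}
Assume (\ref{H1}) with $2<\kappa<3$. There is $C_2$ such that, for all $t\ge0$ and all sufficiently small $\gamma$ (independently of $t$),
$$|\log p(t)-\log p_{\gamma,1}(t)|\le C_2(1+t)\gamma^{\kappa-1}.$$
\end{lem}

\begin{proof}
Fix distinct points $s_1,\dots,s_N$ in $[0,t]$ and write $\tilde r=r_{\gamma,\lambda}$. Let $Y$ be centred Gaussian with covariance $R_{ij}=\tilde r(s_i-s_j)$, and let $P(b)=\PP(Y_i\le b_i\text{ for all }i)$. This function and its derivatives are evaluated at $b=(S,\dots,S)$. It suffices to prove
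$$|\partial_\lambda\log P|\le C(1+t)\gamma^{\kappa-1}.$$
Here and below $C$ is independent of $t$, $\gamma$, $\lambda$ and the grid. For an even function $\phi$ put
$$w_i=\frac{\partial_iP}{P}\ge0,\qquad\Lambda(\phi)=\frac1P\sum_{i,j}\phi(s_i-s_j)\,\partial_i\partial_jP .$$
Plackett's identity \cite{Pl}, which is the heat equation for the Gaussian density, gives
\begin{equation}\label{plack}
\partial_\lambda\log P=-\tfrac12\Lambda(d),\qquad d(s)=r(s)\Big(1-\frac1{\cosh(\gamma s)}\Big).
\end{equation}
The linear functional $\Lambda$ has three properties.
\begin{itemize}
\item[(1)] If $\phi\ge0$ and $\phi(0)=0$ then $\Lambda(\phi)\ge0$. Indeed $\partial_i\partial_jP\ge0$ for $i\ne j$.
\item[(2)] If $\phi$ is positive definite then $\Lambda(\phi)\le\sum_{i,j}\phi(s_i-s_j)w_iw_j$. Indeed $\log P$ is concave, so the matrix $(\partial_i\partial_jP/P-w_iw_j)$ is negative semidefinite.
\item[(3)] $\Lambda(\tilde r)=-S\sum_iw_i$. Indeed, multiplying $R$ by $c$ has the same effect on $P$ as dividing $b$ by $\sqrt c$, and we differentiate at $c=1$.
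\end{itemize}

\noindent\textbf{Step 1: a bound on $w$.} Let $E=\{Y_i\le S\text{ for all }i\}$. Integration by parts gives $\EE[Y\mid E]=-Rw$. By Jensen's inequality,
$$w'Rw=\EE[-w'Y\mid E]\le\log\frac{\EE e^{-w'Y}}{P}=\tfrac12w'Rw+\log\frac1P .$$
Hence $w'Rw\le2C_0(1+t)$ by Lemma \ref{basic}(c). By Lemma \ref{basic}(a),
$$w'Rw\ge c_0\sum_{i,j}\mathcal F(s_i-s_j)w_iw_j,\qquad\mathcal F(s)=\int_{-\omega_0}^{\omega_0}\Big(1-\frac{|\omega|}{\omega_0}\Big)e^{i\omega s}d\omega .$$
The Fej\'er kernel $\mathcal F$ is nonnegative, and it is at least $\omega_0/2$ for $|s|\le1/\omega_0$. Let $W_n$ be the sum of the $w_i$ with $n\le\omega_0s_i<n+1$. Since $w\ge0$, we conclude that
\begin{equation}\label{pressure}
\sum_nW_n^2\le C(1+t),\qquad\sum_iw_i\le C(1+t).
\end{equation}
The second bound follows from the first by the Cauchy-Schwarz inequality.

\medskip\noindent\textbf{Step 2: a majorant for $d$.} Consider
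$$\phi(s)=(1+s^2/\ell^2)^{1-\kappa/2}\,(1+\gamma^2s^2)^{-1},$$
where $\ell\ge1$ is a constant chosen below and $\gamma\le1/\ell$. Both factors are scale mixtures of Gaussian functions, so $\phi$ is positive definite. Since $1-1/\cosh x\le2x^2/(1+x^2)$, hypothesis (\ref{H1}) gives
\begin{equation}\label{dbound}
|d(s)|\le2K\gamma^2\min(s^2,1)\,\phi(s).
\end{equation}
By Lemma \ref{basic}(a) there is $c_1\in(0,1]$ with $1-\tilde r(s)\ge c_1\min(s^2,1)$. Choose $a\ge1$ with $K(2/a^2)^{\kappa/2}\le1/2$. Then choose $\ell\ge a$ with $\kappa a^2/\ell^2\le c_1$. Note that $\phi(s)\ge(1+s^2/\ell^2)^{-\kappa/2}$.

For $|s|\ge a$ we get $|\tilde r(s)|/\phi(s)\le K(s^{-2}+\ell^{-2})^{\kappa/2}\le1/2$. For $|s|\le a$ we get $1-\phi(s)\le\kappa s^2/(2\ell^2)\le\frac12c_1\min(s^2,1)$. In both cases
$$\phi(s)-\tilde r(s)\ge\tfrac12c_1\min(s^2,1)\,\phi(s).$$
Together with (\ref{dbound}) this gives $|d|\le C\gamma^2(\phi-\tilde r)$. Both sides vanish at $0$.

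\medskip\noindent\textbf{Step 3.} Properties (1), (2) and (3) now give
$$|\Lambda(d)|\le C\gamma^2\Lambda(\phi-\tilde r)\le C\gamma^2\Big(\sum_{i,j}\phi(s_i-s_j)w_iw_j+|S|\sum_iw_i\Big).$$
The function $\phi$ decreases in $|s|$, so the double sum is at most $C(1+\int\phi)\sum_nW_n^2$. Since $2<\kappa<3$,
$$\int_\RR\phi\le C\int_0^\infty\frac{s^{2-\kappa}}{1+\gamma^2s^2}\,ds\le C\gamma^{\kappa-3}.$$
By (\ref{pressure}), $|\Lambda(d)|\le C(1+t)\gamma^{\kappa-1}$. We integrate (\ref{plack}) over $\lambda\in[0,1]$ and refine the grid.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $X$ be a centred stationary Gaussian process with continuous paths that satisfies (\ref{H1}), and let $S\in\RR$. There are $\theta,C\in(0,\infty)$ such that, for every $0<\eta<\min(\kappa-2,1)$,
\begin{equation}\label{tail}
\PP(T>t)=Ce^{-\theta t}\big(1+O(t^{-\eta})\big),\qquad t\to\infty .
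\end{equation}
On $(0,\infty)$ the FPT has a nonincreasing density $g$, and
$$g(t)=\theta Ce^{-\theta t}\big(1+O(t^{-\eta/2})\big).$$
In particular the hazard rate $g(t)/\PP(T>t)$ tends to $\theta$. If (\ref{H2}) holds, the relative error in (\ref{tail}) is $O(t^2e^{-\gamma t})$. The implied constants may depend on $S$.
\end{thm}

\begin{proof}
By lowering $\kappa$ we may assume $2+\eta<\kappa<3$. For large $n$ put
$$t_n=2^n,\qquad\gamma_n=\frac{6\log t_n}{t_n}.$$
The covariance $r_{\gamma_n,1}$ satisfies (\ref{H2}) with $\gamma=\gamma_n$. By Lemma \ref{basic}, Corollary \ref{affine} applies to it with $C_0$ independent of $n$. On $[t_n,4t_n]$ we have $\delta(t)=O(t_n^{-2})$. On the same interval, the error in Lemma \ref{compare} is $O(t_n\gamma_n^{\kappa-1})=O(t_n^{-\eta})$. So there are numbers $\theta_n,c_n$ such that
$$\log p(t)=-\theta_nt-c_n+O(t_n^{-\eta})\qquad\text{uniformly for }t\in[t_n,4t_n].$$
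Comparing the formulas for $n$ and $n+1$ at $t=2t_n$ and $t=4t_n$, we find
$$\theta_{n+1}-\theta_n=O(t_n^{-1-\eta}),\qquad c_{n+1}-c_n=O(t_n^{-\eta}).$$
Hence $\theta_n=\theta+O(t_n^{-1-\eta})$ and $c_n=c+O(t_n^{-\eta})$ for some real $\theta$ and $c$. This is (\ref{tail}) with $C=e^{-c}$. Since $r(t)\to0$, the process is ergodic and $p(t)\to0$. Therefore $\theta>0$. Under (\ref{H2}), Corollary \ref{affine} applies directly to $X$ and gives the better error.

By stationarity, $p(t)-p(t+s)$ is the probability that $X\le S$ on $[-t,0]$ but not on $[0,s]$. This is nonincreasing in $t$. So $p$ is convex, and $T$ has the nonincreasing density $g=-p'$ on $(0,\infty)$. Finally
$$\frac{p(t)-p(t+s)}s\le g(t)\le\frac{p(t-s)-p(t)}s,$$
and we take $s=t^{-\eta/2}$.
\end{proof}

The exponent $2$ in (\ref{H1}) cannot be lowered. The next theorem applies, for instance, to the positive and integrable covariances $(1+|t|)^{-\kappa}$ with $1<\kappa<2$.

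\begin{thm}\label{sharp}
Suppose that $r$ is convex on $[0,\infty)$, that $r(t)\to0$ and that $t^2r(t)\to\infty$. Then there are no $S\in\RR$ and $\theta,C\in(0,\infty)$ with $p(t)\sim Ce^{-\theta t}$.
\end{thm}

\begin{proof}
Fix $t$ and let $a=r(2t)$. By P\'olya's criterion $(r-a)_+$ is a covariance. On $[0,2t]$ we can therefore write $X=X_0+\sqrt a\,\zeta$, where $X_0$ has this covariance and $\zeta$ is an independent standard normal variable. Let $\psi=\PP(X\le S\text{ on }[0,t]\mid\zeta)/p(t)$, so that $\EE\psi=1$. Slepian's inequality for $X_0$ gives $p(2t)/p(t)^2\ge\EE\psi^2$. Jensen's inequality and the entropy inequality give
$$\log\EE\psi^2\ge\EE[\psi\log\psi]\ge\sup_x\big(x\,\EE[\zeta\psi]-x^2/2\big)=\tfrac12(\EE[\zeta\psi])^2 .$$
Differentiating the density of $\zeta$ shows that $\EE[\zeta\psi]=-\sqrt a\,\partial_S\log p(t)$. Hence
\begin{equation}\label{lower}
\log\frac{p(2t)}{p(t)^2}\ge\tfrac12\,r(2t)\,\big(\partial_S\log p(t)\big)^2 .
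\end{equation}
Suppose that $p(t)\sim Ce^{-\theta t}$. Choose $S_1>S$ so large that the survival probability below $S_1$ on $[0,1]$ is at least $e^{-\theta/2}$. By Slepian's inequality it is at least $e^{-\theta(t+1)/2}$ on $[0,t]$. Concavity of $\log p(t)$ in $S$ then gives $\partial_S\log p(t)\ge\theta t/(3(S_1-S))$ for large $t$. So the right side of (\ref{lower}) diverges, while the left side tends to $-\log C$. This is a contradiction.
\end{proof}

\begin{rmk}
The condition $\int r\ne0$ cannot be dropped either. If $\kappa>2$ and $\int r=0$, then $\int_0^tX(s)ds$ has bounded variance. For $S<0$ this gives $p(t)\le e^{-ct^2}$ with $c>0$.
\end{rmk}

\section{Gauss-Markov processes: a uniform spectral gap}
We return to the setting of \cite{BSZ}, in any dimension $d$ and with a fixed initial value. Let
\begin{equation}\label{sde}
d\mathbf X(t)=[\mathbf A\mathbf X(t)+\mathbf M]dt+\mathbf G\,d\mathbf B(t),
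\end{equation}
where $\mathbf B$ is a standard Brownian motion. We assume that the system is \emph{stable}, that is
$$a_0:=\min\{-\operatorname{Re}z: z\text{ is an eigenvalue of }\mathbf A\}>0.$$
We also assume that it is \emph{controllable}, that is $(\mathbf G,\mathbf{AG},\dots,\mathbf A^{d-1}\mathbf G)$ has rank $d$. The noise may be degenerate. The stationary law $\pi$ is then Gaussian with a nonsingular covariance $\Sigma$. Let $r$ be the stationary correlation function of $X_1$, and let $T$ be the FPT of $X_1$ through $S$.

The absorbed semigroup on $L^2(\pi)$ is $\cK_t\phi(\mathbf y)=\EE_{\mathbf y}[\phi(\mathbf X(t));T>t]$. Under $\pi$ the vector $(\mathbf X(0),\mathbf X(1))$ is nondegenerate Gaussian, so its density with respect to $\pi\otimes\pi$ is square integrable. This density dominates the kernel of $\cK_1$, which is therefore a Hilbert-Schmidt operator. List its eigenvalues $z_1,z_2,\dots$ by decreasing modulus and with algebraic multiplicity, adding zeros if necessary. The \emph{spectral gap} is
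$$\Gamma(S)=\log|z_1|-\log|z_2| .$$

\begin{thm}\label{gap}
Let (\ref{sde}) be stable and controllable, and let $r$ satisfy (\ref{H2}). Then $z_1\ne0$ and
$$\Gamma(S)\ge\min(\gamma,a_0)\quad\text{for every }S,\qquad\limsup_{S\to\infty}\Gamma(S)\le a_0 .$$
For every initial value $\mathbf y$ with $y_1<S$ and every $0<\beta<\min(\gamma,a_0)$, the FPT density satisfies
\begin{equation}\label{dens}
g(t\mid\mathbf y)=e^{-\theta t}\big(\theta C(\mathbf y)+O(e^{-\beta t})\big).
\end{equation}
Here $\theta$ is the rate given by Theorem \ref{main} for the stationary version of $X_1$. The function $C(\cdot)$ is smooth, nonnegative and not identically zero.
\end{thm}

\begin{proof}
After a translation and a scaling we may assume that $\mathbf M=0$ and that $X_1$ has stationary variance one. Let $\mathbf X$ be stationary and fix $\beta$. We have $|z_1|>0$, because $\|\cK_t\|\ge p(t)\ge e^{-C_0(1+t)}$.

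\medskip\noindent\textbf{Step 1: the two ends decorrelate.} The function $r(t)\cosh(\beta t)$ is the product of the correlation function $r(t)\cosh(\gamma t)$ and of $\cosh(\beta t)/\cosh(\gamma t)$. The latter has the strictly positive Fourier transform
$$\frac{2\pi}{\gamma}\,\frac{\cos(\pi\beta/2\gamma)\cosh(\pi\omega/2\gamma)}{\cosh(\pi\omega/\gamma)+\cos(\pi\beta/\gamma)} .$$
So $r(t)\cosh(\beta t)$ has a strictly positive spectral density $f_\beta$. This density is rational, because $r$ is an exponential polynomial in $|t|$. Hence $1/f_\beta$ has polynomial growth. By the Cauchy-Schwarz inequality, every Schwartz function $\phi(s)=\int e^{i\omega s}\hat\phi(\omega)d\omega$ satisfies
\begin{equation}\label{rkhs}
\Big|\sum_ix_i\phi(s_i)\Big|^2\le\Big(\int\frac{|\hat\phi|^2}{f_\beta}\Big)\sum_{i,j}x_ix_j\,r(s_i-s_j)\cosh\big(\beta(s_i-s_j)\big).
\end{equation}
The integral is finite, and it is invariant under translations and reflections of $\phi$.

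Take a grid in $W=[0,t]$, with $Y_i=X_1(s_i)$ and $\chi_W$ as in the proof of Theorem \ref{decor}. For $\mathbf u,\mathbf v\in\RR^d$ put
$$\Psi(\mathbf u,\mathbf v)=\EE\big[e^{\mathbf u'\mathbf X(0)+\mathbf v'\mathbf X(t)}\chi_W(Y)\big].$$
The derivative $\partial_{u_a}\partial_{v_b}\log\Psi$ is the covariance of $X_a(0)$ and $X_b(t)$ under the reweighted law. The exponential factor only shifts the Gaussian mean. After this shift is removed, the reweighted law $\nu$ of $Y$ has the form (\ref{nu}). Let
$$k_i=\Cov(X_a(0),Y_i)=(e^{\mathbf As_i}\Sigma)_{1a},\qquad l_i=\Cov(X_b(t),Y_i)=(e^{\mathbf A(t-s_i)}\Sigma)_{b1}.$$
The residuals $X_a(0)-\langle k,Y\rangle$ and $X_b(t)-\langle l,Y\rangle$ are independent of $Y$. Hence
$$\partial_{u_a}\partial_{v_b}\log\Psi=(e^{\mathbf At}\Sigma)_{ba}-\langle k,l\rangle+\Cov_\nu(\langle k,x\rangle,\langle l,x\rangle).$$
Since $\beta<a_0$, each entry of $e^{\beta s}e^{\mathbf As}\Sigma$, $s\ge0$, extends to a Schwartz function on $\RR$. Take $m_i=e^{-2\beta s_i}$. Then
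$$k_i/\sqrt{m_i}=e^{\beta s_i}k_i,\qquad\sqrt{m_i}\,l_i=e^{-\beta t}\,e^{\beta(t-s_i)}l_i .$$
By (\ref{Qm}) and (\ref{rkhs}), Lemma \ref{key}(ii) applies with $a_1=C$ and $a_2=Ce^{-\beta t}$. So the mixed derivatives are $O(e^{-\beta t})$, uniformly in $\mathbf u$, $\mathbf v$, $\tau$ and the grid.

We integrate this bound, let $\tau\to0$ and refine the grid. Put $e_{\mathbf u}(\mathbf y)=e^{\mathbf u'\mathbf y}$ and $\Psi_t(\mathbf u,\mathbf v)=(e_{\mathbf u},\cK_te_{\mathbf v})_{L^2(\pi)}$. The result is
\begin{equation}\label{cross}
\Big|\log\frac{\Psi_t(\mathbf u,\mathbf v)\Psi_t(\tilde{\mathbf u},\tilde{\mathbf v})}{\Psi_t(\mathbf u,\tilde{\mathbf v})\Psi_t(\tilde{\mathbf u},\mathbf v)}\Big|\le C|\mathbf u-\tilde{\mathbf u}|\,|\mathbf v-\tilde{\mathbf v}|\,e^{-\beta t}.
\end{equation}

\medskip\noindent\textbf{Step 2: the gap.} Consider the exterior square $\mathcal B=\cK_1\wedge\cK_1$, which is compact. The matrix element of $\mathcal B^n$ between $e_{\mathbf u}\wedge e_{\tilde{\mathbf u}}$ and $e_{\mathbf v}\wedge e_{\tilde{\mathbf v}}$ is the numerator minus the denominator in (\ref{cross}), with $t=n$. It is therefore $O(e^{-\beta n}\|\cK_n\|^2)$. By Gelfand's formula, the corresponding matrix elements of $(z-\mathcal B)^{-1}$ are holomorphic for $|z|>e^{-\beta}|z_1|^2$. The exponentials span a dense subspace of $L^2(\pi)$, so every Riesz projection of $\mathcal B$ in this region vanishes. If $z_2\ne0$, then $z_1z_2$ is an eigenvalue of $\mathcal B$. Thus $|z_2|\le e^{-\beta}|z_1|$, and the lower bound follows as $\beta\uparrow\min(\gamma,a_0)$.

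As $S\to\infty$, dominated convergence shows that $\cK_1$ tends in Hilbert-Schmidt norm to the transition operator without absorption. On affine functions that operator has the eigenvalue $1$ and an eigenvalue of modulus $e^{-a_0}$. Nonzero eigenvalues of compact operators are stable under norm convergence, and $|z_1|\le1$. This gives the upper bound.

\medskip\noindent\textbf{Step 3: the density.} By Step 2, $z_1$ is simple and real. Its Riesz projection $\Pi$ is real and commutes with the semigroup, so $\cK_t\Pi=e^{-\theta t}\Pi$ for some $\theta\geq0$. Since $\beta<\Gamma(S)$,
$$\|\cK_t-e^{-\theta t}\Pi\|=O(e^{-(\theta+\beta)t}).$$
The operator $\Pi$ is nonzero and is a limit of positive operators. So $\Pi1$ is nonnegative and nonzero, and $\theta$ is the rate of $p(t)=(1,\cK_t1)_{L^2(\pi)}$.

Both $\cK_t1$ and $e^{-\theta t}\Pi1$ solve the Kolmogorov backward equation on $\{t>0,\ y_1<S\}$ in the sense of distributions. By controllability this equation is hypoelliptic \cite{Hor}, so both have smooth versions. Let $C(\cdot)$ be the smooth version of $\Pi1$.

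The function $\PP_{\mathbf y}(T>t)$ is continuous in $\mathbf y$ on $\{y_1<S\}$. Indeed, ignoring the boundary during $[0,h]$ makes it continuous, and the error $\PP_{\mathbf y}(T\le h)$ tends to zero locally uniformly as $h\to0$. It is also monotone in $t$, so it coincides everywhere with the smooth version of $\cK_t1$.

By hypoellipticity and the closed graph theorem, the value and the time derivative of a solution at $(t,\mathbf y)$ are bounded by a multiple of its $L^2$ norm on a neighbourhood. The multiple does not depend on $t\ge2$. Applying this to $\PP_{\mathbf y}(T>t)-C(\mathbf y)e^{-\theta t}$ proves (\ref{dens}).
\end{proof}

\begin{rmk}\label{test}
If $\gamma$ is smaller than the distance of the poles of $f$ from the real axis, then $r(t)\cosh(\gamma t)$ has spectral density $\operatorname{Re}f(\omega+i\gamma)$. So (\ref{H2}) means that this function of $\omega$ is nonnegative. Suppose that $f$ has no real zero. Then it is a positive multiple of a finite product of factors $((\omega-\omega_j)^2+\delta_j^2)^{\pm1}$ with $\delta_j>0$. At $\omega+i\gamma$, with $\gamma<\min_j\delta_j$, the argument of such a factor is at most $\arcsin(\gamma/\delta_j)$ in modulus. Hence (\ref{H2}) holds as soon as $\sum_j\arcsin(\gamma/\delta_j)\le\pi/2$, and Theorem \ref{gap} applies.
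\end{rmk}

\section{Examples}

\subsection{Processes that are not components of a linear system}
Theorem \ref{main} applies at every level to $r(t)=e^{-t^2}$ and to $r(t)=(1-|t|)_+$. It also applies to all Mat\'ern covariances, and to $r(t)=(1+t^2)^{-a}$ with $a>1$.

It covers as well the covariances $\cosh(t/2)^{-a}$, $a>0$, which arise from random polynomials and from the heat equation with random initial data \cite{DM}. All these functions are positive definite. So for $a\ge1$ hypothesis (\ref{H2}) holds with $\gamma=1/2$, and the relative error is $O(t^2e^{-t/2})$.

\subsection{Two-compartment model}
In the model of \cite{LR,BSZ}, the trigger zone potential $X_1$ and the dendritic potential $X_2$ satisfy
\begin{equation}\label{model}
\left\{\begin{array}{l}
dX_1=\{-\alpha X_1+\alpha_r(X_2-X_1)\}\,dt,\\[2mm]
dX_2=\{-\alpha X_2+\alpha_r(X_1-X_2)+\mu\}\,dt+\sigma\,dB_t,
\end{array}\right.
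\end{equation}
with $\alpha,\alpha_r,\sigma>0$. If both components are reset to $0$ after a spike, the interspike interval is the FPT of $X_1$ through $S>0$. The system is stable and controllable, with relaxation rates $\lambda_1=\alpha$ and $\lambda_2=\alpha+2\alpha_r$. Put $q=\lambda_1^2+\lambda_2^2$, $b=\lambda_1\lambda_2$ and
$$\gamma_*=\begin{cases}\alpha&\text{if }\alpha_r\ge\frac{\sqrt5-1}2\,\alpha,\\[2mm]\Big(\dfrac{q+\sqrt{8b^2-q^2}}8\Big)^{1/2}&\text{otherwise.}\end{cases}$$

\begin{cor}\label{neuron}
For the model (\ref{model}) and all $S$, $\mu$ and $\sigma$,
$$\Gamma(S)\ge\gamma_*\ge\alpha/\sqrt2 .$$
If $\alpha_r\ge(\sqrt5-1)\alpha/2$, then $\inf_S\Gamma(S)=\alpha$. For $S>0$ and every $\beta<\gamma_*$, the interspike interval density is $\theta Ce^{-\theta t}(1+O(e^{-\beta t}))$ with $\theta,C>0$.
\end{cor}

\begin{proof}
Here $1/f(\omega)$ is a positive multiple of $\omega^4+q\omega^2+b^2$. By Remark \ref{test}, for $\gamma<\alpha$ hypothesis (\ref{H2}) is equivalent to
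\begin{equation}\label{quartic}
\omega^4+(q-6\gamma^2)\omega^2+(\lambda_1^2-\gamma^2)(\lambda_2^2-\gamma^2)\ge0\qquad\text{for all real }\omega .
\end{equation}
The first case in the definition of $\gamma_*$ is $\lambda_2^2\ge5\lambda_1^2$. Then all the coefficients in (\ref{quartic}) are positive for $\gamma<\alpha$. Passing to the limit, (\ref{H2}) holds with $\gamma=\alpha$.

In the second case,
$$8b^2-q^2=4\lambda_1^4+(\lambda_2^2-\lambda_1^2)(5\lambda_1^2-\lambda_2^2)\ge4\lambda_1^4,$$
so $\gamma_*^2\ge\alpha^2/2$. As a polynomial in $\omega^2$, (\ref{quartic}) has discriminant $32\gamma^4-8q\gamma^2+q^2-4b^2$, which vanishes at $\gamma_*$. The polynomial is then a perfect square, and its constant term equals $(q-6\gamma_*^2)^2/4$. Since $\gamma_*^2\le(q+2b)/8<\lambda_2^2$ and $q\ne6\lambda_1^2$, this forces $\gamma_*<\lambda_1$. So (\ref{H2}) holds with $\gamma=\gamma_*$.

Theorem \ref{gap}, with $a_0=\alpha$, now gives everything except $C(\mathbf0)>0$. In the coordinates $(X_1,dX_1/dt)$, the law of the process on $[0,1]$ is equivalent, by Girsanov's theorem, to that of a scaled integrated Brownian motion and its derivative. Any state with $x_1<S$ can be reached from $\mathbf0$ along a smooth path that stays below $S$. The corresponding Gaussian bridge gives positive probability to every neighbourhood of that path. So the absorbed transition density is positive. Since $e^{\theta t}\PP_{\mathbf y}(T>t)\to C(\mathbf y)$, Fatou's lemma gives $C(\mathbf0)\ge e^\theta\,\EE_{\mathbf0}[C(\mathbf X(1));T>1]>0$.
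\end{proof}

For the values $\alpha=0.33$ and $\alpha_r=0.2$ used in \cite{BSZ}, we obtain
$$0.3298\le\inf_S\Gamma(S)\le0.33$$
for every input $\mu$ and every noise intensity $\sigma$.

\subsection{Integrated Brownian Motion}
Let $I(t)=\int_0^tB_s\,ds$. The process $\sqrt3\,e^{-3u/2}I(e^u)$ is stationary, with covariance $\frac32e^{-|u|/2}-\frac12e^{-3|u|/2}$. This is the correlation of the previous example with $\lambda_1=1/2$ and $\lambda_2=3/2$, so (\ref{H2}) holds with $\gamma=1/2$. By Theorem \ref{main}, for every real $c$ there are $\theta,C>0$ such that
$$\PP\big(I(s)<cs^{3/2}\text{ for }1\le s\le t\big)=Ct^{-\theta}\big(1+O(t^{-1/2}\log^2t)\big).$$

\section{Conclusion}
The FPT of a continuous stationary Gaussian process has an asymptotically constant hazard rate and an exact exponential tail, provided that its covariance is $O(t^{-\kappa})$ with $\kappa>2$ and has nonzero integral. The conclusion can fail for every $\kappa<2$. When $r(t)\cosh(\gamma t)$ is positive definite, the correction to the tail decays exponentially, with an exponent that is the same for all boundaries. For a given boundary, stationary survival probabilities on a time window of length $O(\log(1/\epsilon))$ then determine $\theta$ and $C$ to accuracy $\epsilon$.

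We have not computed $\theta$ or $C$ in closed form, and we have not decided the borderline case $\kappa=2$. For the two-compartment neuron with $\alpha_r<(\sqrt5-1)\alpha/2$, the optimal uniform gap lies between $\gamma_*$ and $\alpha$, and we do not know its value.

\end{document}
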